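# Limit Distributions and Optimal Rates for Occupation Densities of Diffusive Volatility under Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops inference for the occupation density of $Z=g(\sigma^2,\gamma^2)$, where $\sigma$ is the volatility of a latent efficient price, $\gamma$ is the volatility of the microstructure noise, and $g$ is twice continuously differentiable. We use the fixed-span framework of Zhang, Li, and Bollerslev (2022), which allows leverage, finite-variation price jumps, mixing noise and random sampling with mesh of order $\Delta_n$. Suppose that $Z$ has a nonvanishing diffusive part, that the diffusion coefficients of $\sigma$ and $\gamma$ are mean-square Hölder of order above $1/4$, and that their jumps have activity below $3/2$. We prove a feasible stable central limit theorem, at fixed levels, for an estimator based on a smooth kernel. The rate is $\Delta_n^{1/16}$, or $\Delta_n^{1/8}$ when $Z$ depends on $\gamma$ alone, and lower bounds show that neither rate can be improved under these conditions. If these conditions are replaced by $\beta$-Hölder continuity of the density in mean, as in the earlier paper, we obtain the rate $\Delta_n^{\beta/(8+4\beta)}$. For $\beta=1/2$ this raises the exponent from $11/800$ to $1/20$.

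**Keywords:** high-frequency data; occupation density; local time; microstructure noise; stable convergence.

**JEL:** C14, C22, C58.

## 1 Introduction

The occupation density of volatility records how long a market stays at each level of risk. It is meaningful over a short period and without stationarity. To compare two periods or two assets, however, one must know how much of an estimated density is sampling error. This paper gives the limit distribution of that error when volatility has a diffusive component and prices are observed with noise.

Li, Todorov, and Tauchen (2013) introduced kernel estimators of the volatility occupation density for noise-free prices. Zhang, Li, and Bollerslev (2022), henceforth ZLB, extended them to the framework of Jacod, Li, and Zheng (2017, 2019), with dependent noise and random sampling. They also treat the noise volatility $\gamma$ and the ratio $\gamma/\sigma$. For a density that is $\beta$-Hölder in mean, their Theorems 1 and 2 give, with the best tuning and up to a logarithm, the rate $\Delta_n^{(11/160)\beta/(2+\beta)}$. At the Brownian value $\beta=1/2$ this is $\Delta_n^{11/800}$. ZLB leave two problems open: a central limit theorem (their footnote 4), and the optimal rate.

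Related work does not settle these problems. Christensen, Thyrsgaard, and Veliyev (2019) estimate the occupation time under noise, but their limit distribution needs a growing time span. Chen, Li, Xie, and Yan (2026) prove uniform consistency for pure-jump prices. The fixed-span theory of Jacod and Rosenbaum (2013) concerns smooth functionals. Borodin (1986), Jacod (1998) and Ivanovs and Podolskij (2020) obtain limit distributions for local time estimators, but there the process itself is observed.

We address both problems. Our main result, Theorem 3, is a feasible stable central limit theorem with rate $\Delta_n^{1/16}$, or $\Delta_n^{1/8}$ for functions of $\gamma$ alone. The conditions on the noise and the sampling times are no stronger than those of ZLB. In place of their Hölder condition on the density, we require a nonvanishing and mildly regular volatility of volatility, and volatility jumps of activity below $3/2$. Theorem 4 shows that both rates are optimal under these conditions. Theorem 2 retains the model assumptions of ZLB and multiplies their exponent by $40/11$ for every $\beta$. All our upper bounds use new spot estimators, a $C^2$ transformation and a smooth kernel, whereas ZLB allow Lipschitz ones.

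The difficulty is that the optimal bandwidth has the same order as the error of the spot estimator. That error cannot be treated as a small perturbation, and its whole distribution matters. We show that it is close to Gaussian at a polynomial rate, jointly with the volatility path. The estimator then behaves like a kernel average of the true path, with a modified kernel, and Tanaka's formula turns its error into a martingale. For observed processes, martingale reductions of this kind go back to Papanicolaou, Stroock, and Varadhan (1977) and Jacod (1998).

Section 2 describes the model. Section 3 presents the estimators and their limit theory, and Section 4 gives the lower bounds. Section 5 concludes, and the proofs are in Section 6.

## 2 Theoretical setup and assumptions

### 2.1 Efficient and observed prices

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfy the usual conditions. It carries a multivariate Brownian motion $B$ with first component $W$, and a Poisson measure $\mu$ with compensator $dt\otimes\lambda(dz)$. The compensated measure is $\tilde\mu$. The efficient log-price is
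$$X_t=X_0+\int_0^tb_sds+\int_0^t\sigma_sdW_s+\int_0^t\!\!\int J(s,z)\,\mu(ds,dz).$$
Let $0=T_0<T_1<\cdots$ be stopping times depending on $n$. For $T_j\le1$ we observe $T_j$ and
$$Y_j=X_{T_j}+\gamma_{T_j}\chi_j .$$
The process of interest is $Z=g(\theta)$, where $\theta=(\sigma^2,\gamma^2)$ and $g\in C^2((0,\infty)^2)$. Examples are $\sigma$, $\gamma$ and $\gamma/\sigma$.

### 2.2 Occupation densities

An occupation density is a random function $f_Z$ such that $\int_0^1\phi(Z_s)ds=\int\phi(x)f_Z(x)dx$ for all Borel $\phi\ge0$. Below, $Z$ is an Itô semimartingale. Let $v_t$ be the spot variance of its continuous martingale part, and let $\Lambda^x$ be its local time at $x$, as defined by Tanaka's formula (Protter, 2005, Section IV.7). When $v$ is positive we use the version
$$f_Z(x)=\ell_1^x,\qquad \ell^x_t=\int_0^tv_s^{-1}d\Lambda_s^x. \tag{2.1}$$

### 2.3 Regularity conditions

In the following conditions, $\tau_m\uparrow\infty$ are stopping times, $K_m$ and $K_{m,q}$ are constants, the $\Psi_m$ are deterministic $\lambda$-integrable functions, and $\Delta_n\to0$. Assumptions 1–4 follow from the assumptions with the same numbers in ZLB.

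**Assumption 1.** *There is a positive continuous adapted process $\alpha$ such that, on $\{T_j\le\tau_m\}$ and for all $q\ge2$,*
$$\big|\mathbb E[\alpha_{T_j}(T_{j+1}-T_j)\mid\mathcal F_{T_j}]-\Delta_n\big|\le K_m\Delta_n^{3/2},\qquad \mathbb E\big[|\alpha_{T_j}(T_{j+1}-T_j)|^q\mid\mathcal F_{T_j}\big]\le K_{m,q}\Delta_n^q .$$

**Assumption 2.** *The sequence $(\chi_j)_{j\in\mathbb Z}$ is stationary and independent of $\mathcal F_\infty$. It is centered, has variance one and has all moments. Its $\rho$-mixing coefficients satisfy $\rho_k=O(k^{-\nu})$ for some $\nu>4$.*

**Assumption 3.** *The processes $\sigma$ and $\gamma$ are positive, and*
$$d(\alpha,\sigma,\gamma)_t^\top=\tilde b_tdt+\tilde\sigma_tdB_t+\int\tilde J1_{\{|\tilde J|\le1\}}\tilde\mu(dt,dz)+\int\tilde J1_{\{|\tilde J|>1\}}\mu(dt,dz).$$
*The processes $b,\tilde b,\tilde\sigma,\alpha^{\pm1},\sigma^{\pm1},\gamma^{\pm1}$ are bounded by $K_m$ on $[0,\tau_m)$. The functions $J,\tilde J$ are predictable, and for $t\le\tau_m$ both $|J(t,z)|\wedge1$ and $|\tilde J(t,z)|^2\wedge1$ are at most $\Psi_m(z)$.*

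We combine these with one of the next two conditions.

**Assumption 4.** *The density $f_Z$ exists, and $\mathbb E|f_Z(y)-f_Z(x)|\le K|y-x|^\beta$ for some $\beta\in(0,1]$ and all $y$ near the level $x$.*

**Assumption 5.** *(i) $v_t>0$ and $v_{t-}>0$ for all $t$.*

*(ii) For some $\tilde r<3/2$, $|\tilde J(t,z)|^{\tilde r}\wedge1\le\Psi_m(z)$ when $t\le\tau_m$.*

*(iii) For some $\kappa>1/4$, the diffusion coefficient of $(\sigma,\gamma)$ agrees on $[0,\tau_m)$ with a bounded càdlàg adapted process $\tilde\sigma^{(m)}$ such that, for all finite stopping times $S$ and all $t\le1$,*
$$\mathbb E\Big[\sup_{s\le t}|\tilde\sigma^{(m)}_{S+s}-\tilde\sigma^{(m)}_S|^2\,\Big|\,\mathcal F_S\Big]\le K_mt^{2\kappa}.$$

Condition (i) excludes a pure-jump $Z$. Condition (ii) permits volatility jumps of infinite variation. Condition (iii) holds with $\kappa=1/2$ when the diffusion coefficient is itself an Itô semimartingale with locally bounded characteristics.

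## 3 Occupation density estimation

### 3.1 Spot estimators via pre-averaging

Let $h=\lfloor\Delta_n^{-1/2}\rfloor$. A multiplicative constant in $h$ can be absorbed into $(\Delta_n,\alpha)$. Window $k\ge0$ consists of the observations $kh+1,\dots,(k+1)h$. Block $i\ge0$ consists of the $p$ windows $ip,\dots,(i+1)p-1$. We consider two designs.

- **Design P** (any $g$): $p=\lfloor c_0h^{1/2}\rfloor$ for a constant $c_0>0$.
- **Design N** ($g$ depends only on $\gamma^2$): $p=1$.

Set $L=p/h$ and $\varepsilon=\varepsilon_n=\sqrt L$. Then $\varepsilon\asymp\Delta_n^{1/8}$ in Design P and $\varepsilon\asymp\Delta_n^{1/4}$ in Design N. Block $i$ covers the interval $I_i=(S_i,S_{i+1}]$, where $S_i=T_{iph}$, and has length $D_i=S_{i+1}-S_i$.

Let $\psi_l(s)=\sqrt2\sin(l\pi s)1_{[0,1]}(s)$, $c_1=4/3$ and $c_2=-1/3$. Take $u_n\asymp h^{-\varpi}$ with $3/8<\varpi<1/2$. Define
$$\tilde Y_{k,l}=\sum_{j=1}^{h-1}\psi_l(j/h)(Y_{kh+j+1}-Y_{kh+j}),\qquad \hat\sigma_i^2=\frac1{D_i}\sum_{k=ip}^{(i+1)p-1}\sum_{l=1}^2c_l\tilde Y_{k,l}^21_{\{|\tilde Y_{k,l}|\le u_n\}},$$
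$$\hat\gamma_i^2=\frac1{ph}\sum_{k=ip}^{(i+1)p-1}\sum_{j=1}^h(Y_{kh+j}-\bar Y_k)^2,$$
where $\bar Y_k$ is the mean observation in window $k$. Put $\hat Z_i=g(\hat\sigma_i^2,\hat\gamma_i^2)$, or $\hat Z_i=0$ if an argument used by $g$ is not positive.

Pre-averaging is due to Jacod et al. (2009), truncation to Mancini (2001), and the sine weights follow Reiß (2011). The identity $\sum_lc_ll^2=0$ cancels the noise bias, in the manner of the multi-scale weights of Zhang (2006). No autocovariances have to be estimated.

Let $\Gamma_1=\sum_{k\in\mathbb Z}\mathrm{Cov}(\chi_0,\chi_k)$ and $\Gamma_2=\sum_{k\in\mathbb Z}\mathrm{Cov}(\chi_0^2,\chi_k^2)$. Define
$$a_t=\frac{v_t}{\alpha_t},\qquad w_t=\begin{cases}2c_0^{-2}\,\partial_1g(\theta_t)^2\sum_lc_l^2(\sigma_t^2+\pi^2l^2\Gamma_1\alpha_t\gamma_t^2)^2&\text{in Design P},\\ \partial_2g(\theta_t)^2\,\gamma_t^4\,\Gamma_2&\text{in Design N}.\end{cases}$$
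In units of $L$, $a$ is the diffusive variance of $Z$ over one block and $w$ is the sampling variance of $\hat Z_i$. We write $a_i,w_i,v_i$ for the values at time $S_i$, and set
$$d_i=1/\alpha_{S_i},\qquad \bar Z_i=D_i^{-1}\int_{I_i}Z_sds,\qquad B^{(i)}_t=(Ld_i)^{-1/2}(B_{S_i+Ld_it}-B_{S_i}).$$
Finally, let $\mathcal G_j=\sigma(\chi_k:k\le j)$, $\mathcal H_i=\mathcal F_{S_i}\vee\mathcal G_{iph}$ and $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{S_i}]$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold in localized form, that is, with $\tau_1=\infty$ and with $J,\tilde J$ bounded. In either design,*
$$\hat Z_i=\bar Z_i+\varepsilon e_i+R_i,$$
*where $e_i$ is $\mathcal H_{i+1}$-measurable and the following hold for some $\eta>0$, uniformly in $i$ and in large $n$.*

*(a) $\mathbb E[e_i\mid\mathcal H_i]=0$, $\mathbb E_i|e_i|^q\le K_q$ for all $q\ge2$, and $\mathbb E_i[|R_i|\wedge1]\le K\varepsilon^{3/2+\eta}$.*

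*(b) Let $C\ge1$ and $|u|\le C$. Let $\phi$ be an $\mathcal F_{S_i}$-measurable $C$-Lipschitz vector function on $[0,\infty)$ that vanishes on $[1,\infty)$. Let $N$ be a square-integrable $(\mathcal F_t)$-martingale with $\langle N,B\rangle=0$, possibly constant. Then*
$$\mathbb E_i\Big|\mathbb E\Big[N_\infty\Big(e^{\mathrm iue_i+\mathrm i\int_0^1\phi^\top dB^{(i)}}-e^{-\frac12u^2w_i-\frac12\int_0^1|\phi|^2}\Big)\Big|\mathcal H_i\Big]\Big|\le KC^3\varepsilon^{1/2+\eta}(\mathbb E_iN_\infty^2)^{1/2}.$$

The exponent above $1/2$ in (b) is what makes the bias of the density estimator negligible. The factor $N_\infty$ serves to handle volatility jumps and to obtain stable convergence under endogenous sampling.

### 3.2 Occupation density estimators

Let $H$ be an even probability density in the Schwartz class, such as a Gaussian density, and let $H_\delta=\delta^{-1}H(\cdot/\delta)$. Our estimator has the same form as that of ZLB:
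$$\hat f_Z(x)=\sum_{i:\,S_{i+1}\le1}D_iH_{\delta_n}(\hat Z_i-x).$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold and $\varepsilon_n\le\delta_n\le\varepsilon_n^{1/2}$. In either design,*
$$\hat f_Z(x)-f_Z(x)=O_p\big(\delta_n^{-2}\varepsilon_n^2\vee\delta_n^\beta\big).$$
*For $\delta_n=\varepsilon_n^{2/(2+\beta)}$, the rate is $\Delta_n^{\beta/(8+4\beta)}$ in Design P and $\Delta_n^{\beta/(4+2\beta)}$ in Design N.*

The bound of ZLB is $\delta_n^{-2}\bar a_n\vee\delta_n^\beta$, where $\bar a_n$ is a uniform rate for the spot estimator. Theorem 2 replaces $\bar a_n$ by the square of the blockwise rate.

Under Assumption 5 the bandwidth can be reduced to $\delta_n=\varepsilon_n$. A constant multiple can be absorbed into $H$. Write $\check H(u)=\int e^{-\mathrm iuy}H(y)dy$. For $a>0$ and $w\ge0$, set
$$z=\frac{au^2}2,\qquad \mathsf m=\frac{1-e^{-z}}z,\qquad \check G=\check H(u)\,e^{-(a/3+w)u^2/2}, \tag{3.1}$$
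$$\Sigma(a,w)=\frac1{2\pi}\int_{\mathbb R}\left\{\check H^2-2\check G\int_0^1e^{zt(1-t)}dt+\frac{2(1-\mathsf m)}z+\frac{2(\check G-\mathsf m)^2}{z\,\mathsf m}\right\}du. \tag{3.2}$$
This function is continuous and strictly positive. The asymptotic variance is
$$V(x)=\int_0^1\alpha_s^{-1}\Sigma(a_s,w_s)\,d\ell_s^x .$$

To estimate $V(x)$ we use cosine statistics, a device borrowed from Todorov and Tauchen (2012). Split $[0,1)$ into $M_n$ equal intervals, where $M_n\to\infty$ and $M_n=O(\log h)$. For each interval $\mathcal J$ and $l=1,2$, let
$$C_l(\mathcal J)=M_n\sum_{i:\,S_i\in\mathcal J,\ S_{i+3}\le1}D_i\cos\big((\hat Z_{i+l}-\hat Z_i)/\varepsilon\big).$$
For $s\in\mathcal J$, put $\hat a_s=2\log(C_1/C_2)$, $\hat w_s=(-\log C_1-\hat a_s/3)^+$ and $\hat\Sigma_s=\Sigma(\hat a_s,\hat w_s)$. If $C_1>C_2>0$ fails, put $\hat\Sigma_s=1$. Then set
$$\hat V(x)=\sum_{i:\,S_{i+1}\le1}L^{-1}D_i^2H_\varepsilon(\hat Z_i-x)\hat\Sigma_{S_i}.$$

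**Theorem 3.** *Suppose that Assumptions 1–3 and 5 hold, and let $\delta_n=\varepsilon_n$. In either design:*

*(a) For distinct levels $x_1,\dots,x_k$,*
$$\varepsilon_n^{-1/2}\big(\hat f_Z(x_j)-f_Z(x_j)\big)_{j\le k}\longrightarrow\big(V(x_j)^{1/2}\mathcal N_j\big)_{j\le k}$$
*$\mathcal F_\infty$-stably in law, where the $\mathcal N_j$ are independent standard normal variables, independent of $\mathcal F_\infty$.*

*(b) $\hat V(x)\to V(x)$ in probability. Hence, if $\mathbb P(f_Z(x)>0)>0$, then conditionally on that event*
$$\frac{\hat f_Z(x)-f_Z(x)}{(\varepsilon_n\hat V(x))^{1/2}}\xrightarrow{d}N(0,1).$$

The rate $\varepsilon_n^{1/2}$ is of order $\Delta_n^{1/16}$ in Design P and $\Delta_n^{1/8}$ in Design N. The limit is centered, so confidence intervals need neither undersmoothing nor a bias correction. The smoothing error is itself asymptotically mixed normal, and it is included in $V(x)$.

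## 4 Optimality of the rates

The rates of Theorem 3 cannot be improved even in a simple model whose law is known. Let $k=1$ for Design P and $k=2$ for Design N. Fix $\theta^0\in(0,\infty)^2$ with $\partial_kg(\theta^0)\ne0$. Take $T_j=j/n$, $\Delta_n=1/n$, i.i.d. standard normal $\chi_j$, and $X=\int\sigma dW$. Let the $k$th component of $\theta_t$ be
$$\theta^0_k(1+c\tanh W'_t),$$
where $W'$ is a Brownian motion independent of $W$, and hold the other component at its value in $\theta^0$. Choose $c\in(0,1/2]$ so small that $\partial_kg$ does not vanish on the range of $\theta$. This model satisfies Assumptions 1–3 and 5.

**Theorem 4.** *In this model, with $x=g(\theta^0)$, every sequence of estimators $\tilde f_n$ satisfies*
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|\tilde f_n-f_Z(x)|\le t\,\varepsilon_n^{1/2}\big)=0.$$

Under Assumptions 1–3 and 5, the optimal rate is therefore $\Delta_n^{1/16}$ for $\sigma$ and $\gamma/\sigma$, and $\Delta_n^{1/8}$ for $\gamma$.

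## 5 Conclusion

For diffusive volatility satisfying Assumption 5, occupation densities admit pointwise confidence intervals of optimal order, despite dependent noise, jumps and random sampling. We have not minimized the asymptotic variance, constructed uniform bands or studied finite samples. We also do not know whether Theorem 2 is sharp when only Assumptions 1–4 hold.

## 6 Proofs

Below, $n$ is large, $K$ may increase from line to line, and $\eta>0$ may decrease from line to line.

We first localize, as in Jacod and Protter (2012, Section 4.4.1). Replace the coefficients by bounded ones that agree with them before $\tau_m$, using $\tilde\sigma^{(m)}$ under Assumption 5. Compose $\alpha,\sigma,\gamma$ with a smooth map that has bounded derivatives, takes values in a compact subset of $(0,\infty)$, and is the identity on $[1/K_m,K_m]$. Once $T_j\ge\tau_m$, continue with $T_{j+1}=T_j+\Delta_n/\alpha_{T_j}$. On $\{\tau_m>1\}$, nothing changes during $[0,1]$.

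We may thus assume the hypotheses of Theorem 1 and work up to the time $\tau=\tau_m\wedge1$. Under Assumption 5 we may also assume that (ii) and (iii) hold globally, with $1\le\tilde r<3/2$ and $1/4<\kappa\le1/2$, and that $v\ge1/K$ on $[0,\tau)$.

Assumption 1 remains true with $h^{-2}$ in place of $\Delta_n$. Within block $i$, $\|\cdot\|_q$ denotes the $L^q$ norm conditional on $\mathcal F_{S_i}$, and $t_k=T_{kh}$. Split each duration into its conditional mean and a martingale difference. By Burkholder's inequality and the continuity of $\alpha$, for $j\ge iph$ and $l\le h^2$,
$$\Big\|\max_{l'\le l}\big|T_{j+l'}-T_j-l'h^{-2}/\alpha_{T_j}\big|\Big\|_q\le K_q\big(l^{1/2}h^{-2}+(lh^{-2})^{3/2}\big).$$
In particular,
$$\Big\|\max_{j\le h}\Big|h\alpha_{t_k}(T_{kh+j}-t_k)-\frac jh\Big|\Big\|_q\le K_qh^{-1/2},\qquad \Big\|\max_{j\le ph}\Big|\frac{T_{iph+j}-S_i}{Ld_i}-\frac j{ph}\Big|\Big\|_q\le K_q\varepsilon. \tag{6.1}$$
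The oscillation of $X$, $\alpha$, $\theta$ or $Z$ has $L^2$ norm at most $K\varepsilon$ over a block, $Kh^{-1/2}$ over a window, and $K/h$ between two observations.

By (6.1), the event $D_i/(Ld_i)\notin[1/2,2]$ has conditional probability $O(\varepsilon^q)$ for every $q$. Every quantity that we finally bound has moments at most polynomial in $1/\varepsilon$. We therefore disregard this event.

### 6.1 Proof of Theorem 1

The first lemma is Lindeberg's telescoping argument with a test variable.

**Lemma 1.** *Let $(\mathcal K_k)$ be a finite filtration. Let $X_k$ be real and $\mathcal K_{k+1}$-measurable, and let $s_k\ge0$ be $\mathcal K_k$-measurable with $\sum s_k^2\le C$, a constant. For a variable $U$, set $U_k=\mathbb E[U|\mathcal K_k]$. Then, whenever the moments exist,*
$$e^{-C/2}\Big|\mathbb E\Big[U\Big(e^{\mathrm i\sum X_k+\frac12\sum s_k^2}-1\Big)\Big]\Big|\le\sum_k\mathbb E\Big\{\big|\mathbb E[X_kU_{k+1}|\mathcal K_k]\big|+\big|\mathbb E[(X_k^2-s_k^2)U_{k+1}|\mathcal K_k]\big|+|U_{k+1}|(|X_k|^3+s_k^3)\Big\}.$$

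*Proof.* Let $\mathcal E_k=\exp(\sum_{j<k}(\mathrm iX_j+s_j^2/2)-C/2)$. Then $\mathcal E_{k+1}-\mathcal E_k$ equals $e^{\mathrm iX_k}-e^{-s_k^2/2}$ times a $\mathcal K_k$-measurable factor of modulus at most one. Use $|e^{\mathrm ix}-e^{-s^2/2}-\mathrm ix+(x^2-s^2)/2|\le|x|^3+s^3$ and sum over $k$. *Q.E.D.*

**Lemma 2.** *Let $\xi_j$ be $\chi_j$ or $\chi_j^2-1$, and let $\mathsf S=\sum_{j=1}^Nb_j\xi_j$ with constants $|b_j|\le1$. Then:*

*(a) $\|\mathsf S\|_q\le K_qN^{1/2}$;*

*(b) $\|\mathbb E[\mathsf S|\mathcal G_0]\|_3\le K$ and $\|\mathbb E[\mathsf S^2|\mathcal G_0]-\mathbb E\mathsf S^2\|_2\le K$;*

*(c) $\|\mathbb E[\mathsf S^4|\mathcal G_0]-3(\mathbb E\mathsf S^2)^2\|_2\le KN^{7/4}$.*

*Proof.* (a) Shao (1995, Theorem 1.1) shows that centered variables $V_j$ with $\sum_k\rho_{2^k}^{2/q}<\infty$, $q\ge2$, satisfy
$$\mathbb E\Big|\sum_{j\le N}V_j\Big|^q\le K\big(N^{q/2}\max_j\|V_j\|_2^q+N\max_j\|V_j\|_q^q\big),$$
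where $K$ depends only on $q$ and the mixing coefficients. Apply this to $b_j\xi_j$.

(b) We have $\|\mathbb E[\xi_j|\mathcal G_0]\|_2\le K\rho_j$. Interpolation with $L^6$ bounds the $L^3$ norm by $K\rho_j^{1/2}$, which is summable. For $1\le j\le l$, with $\rho_0=1$,
$$\|\mathbb E[\xi_j\xi_l|\mathcal G_0]-\mathbb E\xi_j\xi_l\|_2\le K\min(\rho_j,\rho_{l-j}^{1/2}).$$
The second bound comes from conditioning on $\mathcal G_j$ first. The double sum is finite because $\nu>4$.

(c) Deleting the first $\lceil N^{1/2}\rceil$ terms changes $\mathsf S^4$ by at most $KN^{7/4}$ in $L^2$, by (a). Mixing then gives $\|\mathbb E[\mathsf S^4|\mathcal G_0]-\mathbb E\mathsf S^4\|_2\le KN^{7/4}$. A joint fourth cumulant of the $\xi_j$ whose ordered indices have largest gap $k$ is $O(\rho_k)$. So the fourth cumulant of $\mathsf S$ is at most $KN\sum_k(k+1)^2\rho_k\le KN$ in absolute value. *Q.E.D.*

**Proof of Theorem 1.** *Step 1: the noise variance.* Bars denote time averages over $I_i$, and $j$ runs over the observations of block $i$. We claim that
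$$\Big\|\hat\gamma_i^2-\overline{\gamma^2}_i-\frac{\gamma^2_{S_i}}{ph}\sum_j(\chi_j^2-1)\Big\|_1\le K\varepsilon^2. \tag{6.2}$$
Subtract $X_{t_k}$ from the observations in window $k$, expand the sample variance, and condition on $\mathcal F_\infty$. The squared price terms, the cross term and the squared mean each have $L^1$ norm at most $K/h\le K\varepsilon^2$. What remains of $\hat\gamma^2_i$ is $(ph)^{-1}\sum_j\gamma^2_{T_j}\chi_j^2$. With $\varkappa_s=\gamma_s^2-\gamma_{S_i}^2$, the term $(ph)^{-1}\sum_j\varkappa_{T_j}(\chi_j^2-1)$ has norm at most $K\varepsilon(ph)^{-1/2}\le K\varepsilon^2$.

It remains to compare $(ph)^{-1}\sum_j\varkappa_{T_j}$ with $\bar\varkappa_i$. The integral $\int_{I_i}\varkappa_sds$ is within $KL/h$ of $\sum_j\varkappa_{T_{j-1}}(T_j-T_{j-1})$ in $L^1$. Replacing the durations by $d_i/h^2$ creates a martingale error of size $K(ph)^{1/2}h^{-2}\varepsilon$ and a predictable error of size $KL\varepsilon^2$. Shifting the index costs $Kh^{-2}$. All these errors are $O(L\varepsilon^2)$. Finally, dividing by $D_i$ instead of $Ld_i$ costs $K\varepsilon^2$, by (6.1). This proves (6.2).

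Suppose now that $\hat\theta_i=\bar\theta_i+\varepsilon\mathbf e+\mathbf R$, where $\mathbf e$ and $\mathbf R$ have the properties in (a). Only the coordinates used by $g$ are needed. Taylor's formula gives
$$|\hat Z_i-g(\theta_{S_i})-\nabla g(\theta_{S_i})^\top(\hat\theta_i-\theta_{S_i})|\wedge1\le K(|\hat\theta_i-\theta_{S_i}|^2\wedge1),$$
and the same linearization of $\bar Z_i$ has $L^1$ error at most $K\varepsilon^2$. Hence (a) holds with $e_i=\nabla g(\theta_{S_i})^\top\mathbf e$.

*Step 2: Design N.* Number the observations of the block $1,\dots,h$. Put $\xi_j=\chi_j^2-1$, $\mathsf S=\sum_{j\le h}\xi_j$, and
$$e_i=\partial_2g(\theta_{S_i})\gamma_{S_i}^2h^{-1/2}(\mathsf S-\mathbb E[\mathsf S|\mathcal G_0]).$$
Part (a) follows from Step 1 and Lemma 2.

Given $\mathcal H_i$, the variable $e_i$ is independent of $\mathcal F_\infty$. Martingale representation and $\langle N,B\rangle=0$ give
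$$\mathbb E_i\big[N_\infty e^{\mathrm i\int\phi^\top dB^{(i)}}\big]=N_{S_i}e^{-\frac12\int|\phi|^2}.$$
So it suffices to prove (b) for $\phi=0$ and $N=1$.

Divide the block into $O(h^{2/3})$ stretches $(s,t]$ of length at most $h^{1/3}$. We use the martingale approximation of Gordin (1969). Let $g_t=\sum_{t<l\le h}\mathbb E[\xi_l|\mathcal G_t]$, so that $\|g_t\|_3\le K$, and let
$$m_{s,t}=\mathbb E[\mathsf S|\mathcal G_t]-\mathbb E[\mathsf S|\mathcal G_s]=\sum_{s<j\le t}\xi_j+g_t-g_s .$$
Then $\|m_{s,t}\|_3^3\le Kh^{1/2}$ and $\mathbb E[m_{s,t}^2|\mathcal G_s]=\mathbb E[(\sum\xi_j+g_t)^2|\mathcal G_s]-g_s^2$. The cross term has $L^1$ norm at most $K\sum_{j\le t<l}\rho_{l-j}\le K$. By Lemma 2(b),
$$\|\mathbb E[m_{s,t}^2|\mathcal G_s]-(t-s)\Gamma_2\|_1\le K.$$
Apply Lemma 1 to these martingale differences, scaled as in $ue_i$, with $s_k^2=u^2w_i(t-s)/h$ and an $\mathcal H_i$-measurable $U$ of modulus one. Each stretch contributes at most $KC^3/h$. The total is $KC^3h^{-1/3}=KC^3\varepsilon^{2/3}$, which proves (b).

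*Step 3: Design P, part (a).* Let $A_{k,l}$ be $h^{1/2}\tilde Y_{k,l}$ with the price jumps removed. It has bounded moments of all orders, by Lemma 2(a). The jump part of $\tilde Y_{k,l}$ has $L^1$ norm at most $K/h$. We use
$$|(y+y')^21_{\{|y+y'|\le u\}}-y^2|\le2u|y'|+4y^21_{\{|y|>u/2\}}.$$
Since $\varpi<1/2$, replacing the truncated squares by $A_{k,l}^2/h$ changes $\hat\sigma_i^2$ by at most $Ku_n\le K\varepsilon^{4\varpi}$ in $L^1$. Note that $4\varpi>3/2$.

Define
$$\bar\chi_{k,l}=h^{1/2}\sum_{j=1}^h\big(\psi_l(\tfrac{j-1}h)-\psi_l(\tfrac jh)\big)\chi_{kh+j},\qquad A^*_{k,l}=h^{1/2}\sigma_{t_k}\int_{t_k}^\infty\psi_l\big(h\alpha_{t_k}(s-t_k)\big)dW_s+\gamma_{t_k}\bar\chi_{k,l}.$$
To pass from $A_{k,l}$ to $A^*_{k,l}$, we drop the drift, replace the step weight by the continuous one using (6.1), and freeze $\sigma$ and $\gamma$. Each operation costs $Kh^{-1/2}$ in $L^2$. Set
$$\xi_k=\sum_lc_lA_{k,l}^2-h\int_{t_k}^{t_{k+1}}\sigma_s^2ds,\qquad \xi_k^*=\sum_lc_l(A^*_{k,l})^2-\frac{\sigma^2_{t_k}}{\alpha_{t_k}}.$$
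Interpolation with the higher moments gives
$$\|\xi_k-\xi_k^*\|_2\le Kh^{-7/16}. \tag{6.3}$$

Let $\mathcal K_k=\mathcal F_{t_k}\vee\mathcal G_{kh}$. Given $\mathcal K_k$, the Brownian parts of $A^*_{k,1}$ and $A^*_{k,2}$ are independent $N(0,\sigma^2_{t_k}/\alpha_{t_k})$ variables, independent of the noise. Since $\sum k\rho_k<\infty$,
$$\mathbb E[\bar\chi_{k,l}\bar\chi_{k,l'}]=\Gamma_1\pi^2l^21_{\{l=l'\}}+O(1/h).$$
By Lemma 2 and polarization, the conditional second and fourth moments of $(A^*_{k,1},A^*_{k,2})$ match those of independent normal variables with variances $\sigma^2_{t_k}/\alpha_{t_k}+\pi^2l^2\Gamma_1\gamma^2_{t_k}$. The $L^2$ errors are $K/h$ and $Kh^{-1/4}$, respectively. Since $\sum c_l=1$ and $\sum c_ll^2=0$,
$$\|\mathbb E[\xi_k^*|\mathcal K_k]\|_2\le\frac Kh,\qquad \Big\|\mathbb E[(\xi_k^*)^2|\mathcal K_k]-2\sum_lc_l^2\big(\sigma^2_{S_i}d_i+\pi^2l^2\Gamma_1\gamma^2_{S_i}\big)^2\Big\|_2\le K\varepsilon. \tag{6.4}$$

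Put $\xi_k'=\xi_k-\mathbb E[\xi_k|\mathcal K_k]$ and
$$e_i=\frac{\partial_1g(\theta_{S_i})}{p\varepsilon d_i}\sum_k\xi_k'.$$
Apart from the truncation error, $\hat\sigma_i^2-\overline{\sigma^2}_i=(hD_i)^{-1}\sum_k\xi_k$. Centering the $\xi_k$ costs $Kh^{-7/16}\le K\varepsilon^{7/4}$, and replacing $hD_i$ by $pd_i$ then costs $K\varepsilon^2$. The noise sum in (6.2) is $O(\varepsilon^2)$ in this design. Since $p\varepsilon^2=c_0^2+O(h^{-1/2})$, Burkholder's inequality bounds all moments of $e_i$. Step 1 now gives (a).

*Step 4: Design P, part (b).* Let $k'=k-ip$ and
$$X_k=\frac{u\,\partial_1g(\theta_{S_i})}{p\varepsilon d_i}\xi_k'+(Ld_i)^{-1/2}\int_{t_k}^{t_{k+1}}\phi\Big(\frac{s-S_i}{Ld_i}\Big)^{\!\top}dB_s,\qquad s_k^2=\frac{u^2w_i}p+\int_{k'/p}^{(k'+1)/p}|\phi|^2 .$$
Because $\phi(1)=0$, the sum $\sum X_k$ is within $KC\varepsilon^{3/2}$ of $ue_i+\int_0^1\phi^\top dB^{(i)}$ in $L^2$.

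Define $X_k^*$ by replacing $\xi_k'$ with $\xi^*_k$, and the stochastic integral with $\phi(k'/p)^\top(B_{t_k+1/(h\alpha_{t_k})}-B_{t_k})$. By (6.1), (6.3), (6.4) and interpolation,
$$\|X_k-X_k^*\|_3\le KC\varepsilon p^{-1/2},\qquad \|X_k\|_6+\|X_k^*\|_6\le KCp^{-1/2}.$$
By Gaussian symmetry, the conditional cross moment of the two parts of $X_k^*$ involves only $\mathbb E[\bar\chi_{k,l}|\mathcal K_k]$, whose norm is $O(h^{-1/2})$. Together with (6.4), this gives
$$\|\mathbb E[X_k^2|\mathcal K_k]-s_k^2\|_2\le KC^2\varepsilon/p.$$

Apply Lemma 1 conditionally on $\mathcal F_{S_i}$, with $U=U'N_\infty$, where $U'$ is $\mathcal H_i$-measurable of modulus one. Write $\Delta_kN=N_{t_{k+1}}-N_{t_k}$. Given the noise and $\mathcal F_{t_k}$, $\xi_k^*$ is a constant plus a stochastic integral against $W$. Hence $\mathbb E[\xi_k^*\Delta_kN|\mathcal K_k]=0$.

By (6.3) and $\sum_k\|\Delta_kN\|_2\le p^{1/2}\|N_\infty\|_2$, the first sum in Lemma 1 is at most $KCh^{-7/16}\|N_\infty\|_2$. The second is at most $KC^2(\varepsilon+p^{-1/2})\|N_\infty\|_2$, and the third at most $KC^3p^{-1/2}\|N_\infty\|_2$. As $p^{-1/2}\le K\varepsilon$, part (b) follows. *Q.E.D.*

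### 6.2 Proof of Theorem 2

From now on, $\sum_i$ runs over $\mathcal I=\{i:S_i<\tau\}$. With $\delta=\delta_n$, put
$$y(s)=\frac{Z_s-x}\delta,\qquad y_i=y(S_i),\qquad \hat y_i=\frac{\hat Z_i-x}\delta,\qquad \omega(y)=\frac1{1+|y|},\qquad\omega_i=\omega(y_i).$$
We have $\omega(y+b)\le\omega(y)(1+|b|)$. Also $\omega_i\ge\delta/K$, since $Z$ is bounded. For a Schwartz function $\phi$ and $s\in[1,2]$,
$$|\phi(y+b+r)-\phi(y)-\phi'(y)b|\le K(\omega(y)|b|)^s+K\big(\omega(y)|r|\wedge1\big). \tag{6.5}$$
Indeed, Taylor's formula gives this when $\omega(y)|b|$ and $\omega(y)|r|$ are at most $1/4$. Otherwise it follows from $|\phi|\le K$ and $|\phi'|\le K\omega$.

**Lemma 3.** *Under Assumption 4 or 5, for $\varepsilon\le\delta\le1/2$ and $A\ge1$,*
$$\mathbb E\sum_i1_{\{|y_i|\le A\}}\le\frac{KA\delta}L,\qquad \mathbb E\sum_i\omega_i\le\frac{K\delta\log(1/\delta)}L,\qquad \mathbb E\sum_i\omega_i^21_{\{|y_i|\ge A-1\}}\le\frac{K\delta}{AL}.$$

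*Proof.* Under Assumption 4, $\mathbb Ef_Z$ is bounded near $x$. Under Assumption 5, Tanaka's formula gives $\sup_y\mathbb E\Lambda_1^y\le K$, so that
$$\mathbb E\int_0^\tau\phi(Z_s)ds\le K\int\phi\qquad\text{for all }\phi\ge0. \tag{6.6}$$
In both cases, $\mathbb E\int_0^\tau1_{\{|Z_s-x|\le r\}}ds\le Kr$.

Since $\mathbb E_i[D_i\wedge1]\ge L/K$, we have $\mathbb E|\mathcal I|\le K/L$. The last block therefore overshoots $\tau$ by at most $(\mathbb E\sum_iD_i^2)^{1/2}\le K\varepsilon$ in mean. With conditional probability at least $1/2$, $D_i\ge L/K$ and $Z$ moves by at most $K\varepsilon$ on $I_i$. Thus
$$L1_{\{|y_i|\le A\}}\le K\,\mathbb E_i\int_{I_i}1_{\{|Z_s-x|\le KA\delta\}}ds.$$
Summing gives the first bound. The other two follow by splitting the range of $|y_i|\le K/\delta$ dyadically. *Q.E.D.*

**Proof of Theorem 2.** Apply (6.5) with $s=2$ around $y_i$, both to $H(\hat y_i)$ and to $H(y(s))$. The linear terms in $Z-Z_{S_i}$ cancel after integration over the block. By Theorem 1(a),
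$$\delta^{-1}\int_{I_i}\big(H(\hat y_i)-H(y(s))\big)ds=\delta^{-2}\varepsilon D_iH'(y_i)e_i+r_i,\qquad \mathbb E_i|r_i|\le\frac{KL}\delta\Big(\omega_i^2\frac{\varepsilon^2}{\delta^2}+\omega_i\frac{\varepsilon^{3/2+\eta}}\delta\Big).$$
By Lemma 3 and $\delta\le\varepsilon^{1/2}$, we get $\sum_i|r_i|=O_p(\varepsilon^2/\delta^2)$. In the linear term, replacing $D_i$ by $Ld_i$ costs $O_p(\varepsilon^2/\delta)$ in total. What is left is a martingale with variance at most $K\varepsilon^4/\delta^3$. The incomplete last block contributes $O_p(L/\delta)$.

Undoing the localization, we have $\hat f_Z(x)=\int_0^1H_\delta(Z_s-x)ds+O_p(\varepsilon^2/\delta^2)$. The integral equals $\int H(y)f_Z(x+\delta y)dy$. By Assumption 4 and the decay of $H$, this is $f_Z(x)+O_p(\delta^\beta)$. *Q.E.D.*

### 6.3 Proof of Theorem 3

Now $\delta=\varepsilon$, and we drop $x$ from $\ell^x$ and $\Lambda^x$. Write $Z=Z_0+\int b^Zds+Z^c+Z^d$, with $Z^c=\int\varsigma^\top dB$. Here $Z^d$ is a compensated Poisson integral whose integrand is dominated by a bounded function $\Psi(z)$ with $\int\Psi^{\tilde r}d\lambda<\infty$.

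Let $O_i$ be the oscillation of $(\varsigma,a,w)$ on $[S_i,S_{i+1}]$, and let $O_i'$ be that of $y(\cdot)$. Then $\|O_i\|_2\le K\varepsilon^{2\kappa}$ and $\|O_i'\|_2\le K$. For $t\le2$,
$$y(S_i+Ld_it)=y_t^*+M_t+r_t,\qquad y_t^*=y_i+d_i^{1/2}\varsigma_{S_i}^\top B_t^{(i)}=y_i+a_i^{1/2}\mathsf W_t,$$
where $\mathsf W$ is a standard Brownian motion and $M_t=(Z^d_{S_i+Ld_it}-Z^d_{S_i})/\varepsilon$. The Burkholder–Davis–Gundy inequality gives
$$\|\sup_t|r_t|\|_2\le K\varepsilon^{2\kappa},\qquad \mathbb E_i\sup_tM_t^2\le K,\qquad \mathbb E_i\sup_t|M_t|^{\tilde r}\le K\varepsilon^{2-\tilde r}. \tag{6.7}$$
Both $2\kappa$ and $2-\tilde r$ exceed $1/2$.

We need the following consequence of (6.5). Suppose that $b$ has bounded conditional moments of all orders, that $M$ obeys the bounds in (6.7), and that $\mathbb E_i[|r|\wedge\varepsilon^{-1}]\le K\varepsilon^{1/2+\eta}$. Then
$$\mathbb E_i|\phi(y_i+b+M+r)-\phi(y_i+b)-\phi'(y_i+b)M|\le K\omega_i\varepsilon^{1/2+\eta}, \tag{6.8}$$
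uniformly for $\phi$ in a bounded subset of the Schwartz class. To see this, take $\iota>0$ small. The event $|b|>\varepsilon^{-\iota}$ has probability $O(\varepsilon^q)$ for all $q$. Outside it, $\omega(y_i+b)\le2\varepsilon^{-\iota}\omega_i$, and we apply (6.5) with $s=\tilde r$.

Let $Q(\cdot;a,w)$ be even Schwartz functions with integral one, depending smoothly on $(a,w)\in(0,\infty)\times[0,\infty)$. Define
$$F(y)=\int|y-y'|Q(y')dy'-|y|=2\int_{|y|}^\infty(y'-|y|)Q(y')dy'.$$
Away from zero, $F$ is smooth and decays rapidly with its derivatives. As a distribution, $F''/2$ equals $Q$ minus the unit mass at zero. Let $Q_i,F_i$ correspond to $(a_i,w_i)$, and put
$$q_i=\frac1L\int_{I_i}Q_i(y(s))ds,\qquad n_i=\frac1{\varepsilon v_i}\int_{I_i}F_i'(y(s))dZ_s^c .$$

**Lemma 4.** *(a) $\ell_\tau=\varepsilon\sum_i(q_i+n_i)+o_p(\varepsilon^{1/2})$.*

*(b) For $i\in\mathcal I$, $\mathbb E_i[q_i^2+n_i^2]\le K\omega_i^2$ and $|\mathbb E_iq_i-d_iG_i(y_i)|\le K\omega_i\varepsilon^{1/2+\eta}$, where $G$ has Fourier transform $\mathsf m\check Q$.*

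*Proof.* (a) Apply Itô's formula to $F_i+|\cdot|$ and Tanaka's formula to $|\cdot|$. With increments, integrals and sums taken over $I_i\cap[0,\tau]$,
$$\Delta\Lambda=\frac1\varepsilon\int Q_i(y(s))v_sds+\int F_i'(y(s-))dZ_s+\varepsilon\sum_s\mathcal R_i\big(y(s-),\Delta y(s)\big)-\varepsilon\,\Delta F_i(y),$$
where $\mathcal R_i(y,b)=F_i(y+b)-F_i(y)-F_i'(y)b$. Divide by $v_i$ and sum over $i$. There are four kinds of error.

*Freezing $v$.* We first show that $\|\Lambda_{S_{i+1}}-\Lambda_{S_i}\|_2\le K\varepsilon\omega_i$. The local time does not grow until $y(\cdot)$ has moved by $|y_i|/2$. This happens within the block with probability at most $K\omega_i^2$. By Tanaka's formula, the increment of $\Lambda$ over the following $KL$ units of time has conditional second moment at most $KL$. The bound follows.

Replacing $v_i$ by $v_s$ in the $d\Lambda$ and $ds$ terms costs at most
$$KO_i\big\{\Lambda_{S_{i+1}}-\Lambda_{S_i}+\varepsilon\omega_i(1+O_i')\big\}.$$
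This has conditional mean at most $K\varepsilon^{1+2\kappa}\omega_i$. By Lemma 3 the total is $O_p(\varepsilon^{2\kappa}\log(1/\varepsilon))$.

*The terms $\Delta F_i$.* After summation by parts, their sum is at most $K\varepsilon+K\varepsilon\sum_i\omega_{i+1}O_i$. Since $\omega_{i+1}\le\omega_i(1+O_i')$, this has the same order as the previous error.

*Drift and jumps.* By (6.6), the drift contributes $O_p(\varepsilon)$. Split the integral against $Z^d$ according to whether $\Psi\le\varepsilon$. By (6.6), the small jumps have variance at most $K\varepsilon\int_{\Psi\le\varepsilon}\Psi^2d\lambda\le K\varepsilon^{3-\tilde r}$. The large jumps have $L^1$ norm at most $K\varepsilon\int_{\Psi>\varepsilon}\Psi d\lambda\le K\varepsilon^{2-\tilde r}$.

Next, with the supremum also taken over the compact range of $(a_i,w_i)$,
$$\int\sup_{|b|\le A}|\mathcal R_i(y,b)|\,dy\le K(A^2\wedge A)\le KA^{\tilde r}.$$
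For $A\le1$, the integrand is at most $KA$ when $|y|\le A$ and at most $KA^2\omega(y)^2$ otherwise. For $A>1$, bound the three terms of $\mathcal R_i$ separately. By compensation and (6.6), the $\mathcal R_i$ terms have total $L^1$ norm at most $K\varepsilon^2\int(\Psi/\varepsilon)^{\tilde r}d\lambda\le K\varepsilon^{2-\tilde r}$.

*The last block.* The running maxima of the integrals $q_i$ and $n_i$ have bounded moments of all orders, and $\mathbb E|\mathcal I|\le K/L$. So completing the last block costs $O_p(\varepsilon^{3/4})$.

All four errors are $o_p(\varepsilon^{1/2})$.

(b) The first bound follows from $|Q_i(y(s))|+|F_i'(y(s))|\le K\omega_i(1+O_i')$. By (6.1), $q_i$ is within $K\varepsilon\omega_i$ of $d_i\int_0^1Q_i(y_t^*+M_t+r_t)dt$ in $L^1$. Apply (6.8). The linear term has mean zero, because $M$ is orthogonal to $B$. Finally, $\int_0^1\mathbb E_iQ_i(y_t^*)dt=G_i(y_i)$, because $\int_0^1e^{-zt}dt=\mathsf m$. *Q.E.D.*

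With $Q=H$, the lemma shows that (2.1) is the limit in probability of kernel averages of $Z$. It therefore agrees almost surely at $x$ with any version that satisfies Assumption 4.

**Lemma 5.** *Let $\phi(y;a,w)$ be continuous, even in $y$, and zero for $y$ outside a fixed compact set. Then*
$$\varepsilon\sum_id_i^2\phi(y_i;a_i,w_i)\xrightarrow{\mathbb P}\int_0^\tau\alpha_s^{-1}\Big(\int\phi(y;a_s,w_s)dy\Big)d\ell_s .$$

*Proof.* First let $\phi(y)$ be a smooth, even, compactly supported probability density. Apply Lemma 4 with $\check Q=\check\phi/\mathsf m$, and with $\tau\wedge t$ in place of $\tau$. The martingale $\varepsilon\sum(q_i-\mathbb E_iq_i+n_i)$ has variance $O(\varepsilon)$ by Lemma 3. Hence
$$\varepsilon\sum_{S_i<\tau\wedge t}d_i\phi(y_i)\xrightarrow{\mathbb P}\ell_{\tau\wedge t}\qquad\text{for every }t.$$
The corresponding random measures in time converge weakly, in probability, to an atomless limit. We may therefore integrate any bounded càdlàg process against them. This proves the claim for products $\phi(y)k(a,w)$ with $k$ continuous. Linear combinations of such products approximate the general function uniformly on the relevant compact set, and Lemma 3 controls the approximation error. *Q.E.D.*

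**Proof of Theorem 3(a).** Choose $\check Q=\check G/\mathsf m$, with $\check G$ as in (3.1), and put
$$\zeta_i=(D_i/L)H(\hat y_i)-q_i-n_i .$$
This variable is $\mathcal H_{i+1}$-measurable and has bounded conditional moments of all orders. By Lemma 4(a), it suffices to find the stable limit of $\varepsilon^{1/2}\sum_i\zeta_i$.

*Step 1: conditional means.* By (6.5) with $s=1$ and Theorem 1(a), $\mathbb E_iH(\hat y_i)^2\le K(\omega_i^2+\omega_i\varepsilon^{1/2})$. Therefore
$$\mathbb E_i\zeta_i^2\le K(\omega_i^2+\omega_i\varepsilon^{1/2}). \tag{6.9}$$
The same bound and $\omega_i\ge\varepsilon/K$ show that replacing $D_i/L$ by $d_i$ in $\zeta_i$ costs at most $K\omega_i\varepsilon^{3/4}$ in $L^1$.

Let $\bar y^*=\int_0^1y_t^*dt$ and $\bar M=\int_0^1M_tdt=\int_0^1(1-t)dM_t$. By Theorem 1(a), (6.1) and (6.7),
$$\hat y_i=\bar y^*+e_i+\bar M+r,\qquad \mathbb E_i[|r|\wedge\varepsilon^{-1}]\le K\varepsilon^{1/2+\eta}. \tag{6.10}$$
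By (6.8), we may replace $H(\hat y_i)$ by $H(\bar y^*+e_i)+H'(\bar y^*+e_i)\bar M$.

Write $H$ and $H'$ as Fourier integrals. Apply Theorem 1(b) with $\phi(t)=ud_i^{1/2}\varsigma_{S_i}(1-t)^+$, first for $N=1$ and then for $N_\infty=\bar M$. This gives
$$\mathbb E_i\big|\mathbb E[H(\bar y^*+e_i)+H'(\bar y^*+e_i)\bar M\mid\mathcal H_i]-G_i(y_i)\big|\le K\varepsilon^{1/2+\eta}.$$
The left side is also at most $K_q\omega_i^q$ for every $q$, by the moment bounds. A weighted geometric mean of the two bounds gives $K\omega_i\varepsilon^{1/2+\eta}$ with a smaller $\eta$. The term $d_iG_i(y_i)$ cancels against $\mathbb E_iq_i$ by Lemma 4(b), and $\mathbb E_in_i=0$. By Lemma 3,
$$\varepsilon^{1/2}\,\mathbb E\sum_i\big|\mathbb E[\zeta_i|\mathcal H_i]\big|\le K\varepsilon^\eta\log(1/\varepsilon)\to0. \tag{6.11}$$

Let $\varrho$ be continuous and even, with $1_{[-1,1]}\le\varrho\le1_{[-2,2]}$. For $A\ge1$ and $i\in\mathcal I$, set
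$$X_i=\varepsilon^{1/2}\varrho(y_i/A)\big(\zeta_i-\mathbb E[\zeta_i|\mathcal H_i]\big).$$
By (6.9) and Lemma 3, the martingale removed by this cutoff has variance at most $K/A+o(1)$. It is enough to treat $\sum_iX_i$ for fixed $A$, and then let $A\to\infty$. The expected number of nonzero terms is at most $KA/\varepsilon$.

*Step 2: conditional variances.* Define
$$\Xi(y;e)=H\Big(y+a^{1/2}\!\int_0^1\mathsf W_tdt+e\Big)-\Theta(y),$$
$$\Theta(y)=\int_0^1Q(y+a^{1/2}\mathsf W_t)dt+a^{-1/2}\int_0^1F'(y+a^{1/2}\mathsf W_t)d\mathsf W_t .$$
Let $\zeta_i^*=d_i\Xi(y_i;e_i)$, with parameters $(a_i,w_i)$. Then $\|\zeta_i-\zeta_i^*\|_2\to0$ uniformly, by (6.1), (6.7) and (6.10). The discontinuity of $F'$ at zero is harmless, because $y^*$ spends expected time at most $Kc$ in $[-c,c]$.

Let $\Upsilon(y;a,w)=\mathbb E\,\Xi(y;e)^2$, where $e\sim N(0,w)$ is independent of $\mathsf W$. This function is continuous and even in $y$. We claim that, uniformly on $\{|y_i|\le2A\}$,
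$$\mathbb E_i\big|\mathbb E[(\zeta_i^*)^2|\mathcal H_i]-d_i^2\Upsilon(y_i;a_i,w_i)\big|\to0. \tag{6.12}$$
The variables $\exp(\mathrm i\int_0^1\phi\,d\mathsf W)$, with $\phi$ Lipschitz and $\phi(1)=0$, span a dense subspace of $L^2$ of Wiener measure. By Theorem 1(b) and a finite covering argument, for each $u$,
$$\mathbb E_i\big|\mathbb E[e^{\mathrm iue_i}\Phi(\mathsf W)|\mathcal H_i]-e^{-u^2w_i/2}\mathbb E\Phi(\mathsf W)\big|\to0$$
uniformly for $\Phi$ in a compact subset of that space. As $(y_i,a_i,w_i)$ ranges over a compact set, so do the functionals $e^{\mathrm iu\bar y^*}$ and $e^{\mathrm iu\bar y^*}\Theta(y_i)$. Expanding the square, Fourier inversion of $H^2$ and $H$, and dominated convergence give (6.12).

Since $|\mathbb E[\zeta_i|\mathcal H_i]|\le K$, (6.11), (6.12) and Lemma 5 imply
$$\sum_i\mathbb E[X_i^2|\mathcal H_i]\xrightarrow{\mathbb P}V_A=\int_0^\tau\alpha_s^{-1}\int\varrho(y/A)^2\Upsilon(y;a_s,w_s)\,dy\,d\ell_s .$$
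Also, $\mathbb E\sum_i(|X_i|^3+X_i^4)\to0$.

*Step 3: stable convergence.* Let $U$ be bounded and $\mathcal F_\infty$-measurable. Decompose $N_t=\mathbb E[U|\mathcal F_t]$ as $N'+N''$, where $N'$ is a stochastic integral against $B$ and $\langle N'',B\rangle=0$. Write $\Delta_i$ for increments over $I_i$.

By Cauchy–Schwarz,
$$\mathbb E\sum_i|X_i\Delta_iN'|\le K_A\Big(\mathbb E\sum_i1_{\{|y_i|\le2A\}}\Delta_i\langle N'\rangle\Big)^{1/2}.$$
This tends to zero, because $\langle N'\rangle$ is integrable and absolutely continuous, and the blocks involved have $\mathbb P\otimes dt$ measure $O(\varepsilon)$.

For $N''$, replace $\zeta_i$ by $\zeta_i^*$. The term $\Theta(y_i)$ is conditionally uncorrelated with $\Delta_iN''$, by martingale representation. For the term in $H$, use Fourier inversion and Theorem 1(b) with terminal value $\Delta_iN''$. We obtain, uniformly in $i$,
$$\mathbb E_i\big|\mathbb E[\zeta_i\Delta_iN''|\mathcal H_i]\big|\le o(1)\|\Delta_iN''\|_2 .$$
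Another use of Cauchy–Schwarz gives $\mathbb E\sum_i|\mathbb E[X_i\Delta_iN|\mathcal H_i]|\to0$.

Now apply Lemma 1 with $s_i^2=\mathbb E[X_i^2|\mathcal H_i]$, noting that $\mathbb E[U|\mathcal H_i]=N_{S_i}$. Stop the sum just before $\sum s_i^2$ exceeds a constant $C$ or $i$ exceeds $L^{-2}$. We have just shown that the first sum in the lemma tends to zero. The second is at most $(\mathbb E\sum X_i^4)^{1/2}(\mathbb EU^2)^{1/2}$, and the third at most $K\mathbb E\sum|X_i|^3$.

On $\{V_A<C\}$, the stopping is inactive with probability tending to one. Take $U=U'e^{-V_A/2}1_{\{V_A<C\}}$ and let $C\to\infty$. This gives
$$\mathbb E\big[U'e^{\mathrm i\sum X_i}\big]\to\mathbb E\big[U'e^{-V_A/2}\big]$$
for every bounded $\mathcal F_\infty$-measurable $U'$.

The argument applies to any linear combination over the levels $x_1,\dots,x_k$. For large $n$, distinct levels involve disjoint sets of blocks, so the conditional variances add. Letting $A\to\infty$ proves (a), with $\int\Upsilon dy$ in place of $\Sigma$.

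*Step 4: the variance formula.* Put $E_t=e^{\mathrm iua^{1/2}\mathsf W_t}$ and
$$P=\check H\exp\Big(\mathrm iu\Big(a^{1/2}\int_0^1\mathsf W_tdt+e\Big)\Big)-\int_0^1E_tdt .$$
We have $\check F=2(1-\check Q)/u^2$. Itô's formula for $E_t$ then shows that the Fourier transform of $\Xi$ in $y$ is
$$\check\Xi=P+\frac{\check Q-1}z(E_1-1).$$
Time reversal of $\mathsf W$ gives $\mathbb E[P\,\overline{E_1}]=\mathbb EP$, so the two terms are orthogonal. Further, $\mathbb E|E_1-1|^2=2z\mathsf m$. Since $\mathrm{Var}(\int_0^1\mathsf W_sds-\mathsf W_t)=1/3-t(1-t)$,
$$\mathbb E|P|^2=\check H^2-2\check G\int_0^1e^{zt(1-t)}dt+\frac{2(1-\mathsf m)}z .$$
Plancherel's theorem gives $\int\Upsilon dy=\Sigma(a,w)$. The integrand in (3.2) is nonnegative, bounded near zero, and asymptotic to $2/z$ as $|u|\to\infty$, locally uniformly in $(a,w)$. So $\Sigma$ is positive and continuous. *Q.E.D.*

**Proof of Theorem 3(b).** Consider the three $\mathcal H_{i+1}$-measurable variables
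$$(\hat Z_i-Z_{S_i})/\varepsilon,\qquad (Z_{S_{i+1}}-\hat Z_i)/\varepsilon,\qquad (Z_{S_{i+1}}-Z_{S_i})/\varepsilon .$$
Their $\mathcal H_i$-conditional characteristic functions at $1$ are within $K\varepsilon^\eta$ in $L^1$ of $e^{-(a_i/3+w_i)/2}$, $e^{-(a_i/3+w_i)/2}$ and $e^{-a_i/2}$, respectively. This follows from (6.1), (6.7), (6.10) and Theorem 1(b), none of which needs a lower bound on $v$. For the last two variables, the Wiener integrand does not vanish at $1$. We modify it linearly on $[1-\varepsilon^{1/8},1]$, which costs $K\varepsilon^{1/16}$ and gives $C\le K\varepsilon^{-1/8}$.

Successive conditioning and the bound on $O_i$ give, for $l=1,2$,
$$\mathbb E_i\big|\mathbb E[\cos((\hat Z_{i+l}-\hat Z_i)/\varepsilon)|\mathcal H_i]-e^{-w_i-(l-1/3)a_i/2}\big|\le K\varepsilon^\eta .$$
In $C_l(\mathcal J)$, replace $D_i$ by $Ld_i$, split the centered terms into three martingales according to $i$ modulo $3$, and use Doob's inequality. We obtain
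$$\max_{\mathcal J}\Big|C_l(\mathcal J)-M_n\int_{\mathcal J}e^{-w_s-(l-1/3)a_s/2}ds\Big|=O_p(M_n\varepsilon^\eta)=o_p(1).$$

Work on $\{\tau=1\}$, along a subsequence on which the convergences hold almost surely. Then $(\hat a,\hat w)$ eventually stays in a compact subset of $(0,\infty)\times[0,\infty)$. Moreover, $\hat\Sigma_{s_n}\to\Sigma(a_s,w_s)$ whenever $s_n\to s$ and $s$ is a continuity point of $(a,w)$.

The proof of (a), applied with $\tau\wedge t$, shows that the positive measures with masses $D_iH_\varepsilon(\hat Z_i-x)$ at the times $S_i$ converge weakly to $d\ell$. This limit does not charge the countably many discontinuities of $(a,w)$. Finally, $\max_i|D_i/L-d_i|\to0$ in probability by (6.1). Hence $\hat V(x)\to V(x)$. Since $\{V(x)>0\}=\{f_Z(x)>0\}$, stable convergence gives the studentized limit. *Q.E.D.*

### 6.4 Proof of Theorem 4

In this model, $f_Z(x)$ is a known positive multiple of the local time of $W'$ at zero on $[0,1]$. Put $m=ph$ and $L'=m/n\sim L$. Let $\Lambda_i$ be the increment of that local time over $(iL',(i+1)L']\cap[0,1]$. We reveal extra information that makes the $\Lambda_i$ conditionally independent, and show that many of them remain uncertain.

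*Step 1: independent blocks.* Reveal $\mathcal B=\sigma(W'_{iL'}:i\ge0)$. In Design N, also reveal $X$, and let $\mathcal D_i$ consist of the variables $\gamma_{T_j}\chi_j$ in block $i$. In Design P, reveal all $X_{iL'}$, and let
$$\mathcal D_i=\big((Y_{im+j}-X_{iL'})_{1\le j<m},\ X_{(i+1)L'}-X_{iL'}\big).$$
The observations $Y_{im}$ then add only independent noise. In both designs, the pairs $(\Lambda_i,\mathcal D_i)$ are independent given $\mathcal B$. So the $\Lambda_i$ are independent given $\mathcal B$ and all the data, and the conditional law of $\Lambda_i$ depends only on $(\mathcal B,\mathcal D_i)$.

Call a complete block *good* if the values of $W'$ at its endpoints have opposite signs and absolute value at most $\sqrt{L'}$. Let $N_n$ be the number of good blocks. Jacod (1998, Theorem 1.1) shows that, for a bounded, compactly supported Borel function $\phi$,
$$N^{-1/2}\sum_{i<N}\phi\big(\sqrt NW'_{i/N},\sqrt N(W'_{(i+1)/N}-W'_{i/N})\big)$$
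converges in probability to the local time at zero times $\int\mathbb E\phi(y,W_1')dy$. By Brownian scaling, $\varepsilon N_n$ converges in law to an almost surely positive variable.

*Step 2: the information in a good block.* Given the path of $W'$, $\mathcal D_i$ is centered Gaussian with some covariance matrix $\mathbf C$. Let $\mathbf C_0$ be its covariance when $\theta\equiv\theta^0$. The matrix $\mathbf M=\mathbf C_0^{-1/2}(\mathbf C-\mathbf C_0)\mathbf C_0^{-1/2}$ has eigenvalues in $[-1/2,1/2]$. So the Kullback–Leibler divergence between the two laws is at most $\mathrm{tr}\,\mathbf M^2$. Let $\mathsf r$ be the supremum of $|W'|$ on the block. For a good block, $\mathbb E[\mathsf r^2|\mathcal B]\le KL$.

In Design N, $\mathrm{tr}\,\mathbf M^2\le h\mathsf r^2$.

In Design P we use an eigenvalue comparison of the kind in Gloter and Jacod (2001). Let $\mathbf A=\theta_1^0n^{-1}(j\wedge l)_{j,l\le m}$, so that $\mathbf C_0=\mathbf A+\theta_2^0\,\mathrm{diag}(1,\dots,1,0)$. We have $-\mathsf r\mathbf A\le\mathbf C-\mathbf C_0\le\mathsf r\mathbf A$. The product of two positive semidefinite matrices has nonnegative trace, and hence
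$$\mathrm{tr}\,\mathbf M^2\le\mathsf r^2\,\mathrm{tr}\big[(\mathbf C_0^{-1}\mathbf A)^2\big].$$
The $j$th largest eigenvalue of $\mathbf A$ is
$$\frac{\theta_1^0}{4n\sin^2\big((2j-1)\pi/(4m+2)\big)}\le\frac{Kp^2}{j^2}.$$
Apply the minimax principle on vectors with last coordinate zero. The $(j+1)$th largest eigenvalue of $\mathbf C_0^{-1}\mathbf A$ is then at most $Kp^2/j^2$, and all its eigenvalues are at most one. Thus $\mathrm{tr}\,\mathbf M^2\le Kp\,\mathsf r^2$.

Let $\mathbb P_0$ be the law, given $\mathcal B$, under which the Brownian bridge on the block keeps its law and $\mathcal D_i\sim N(0,\mathbf C_0)$ is independent of it. We have $hL=1$ in Design N and $pL\le c_0^2$ in Design P. So in both designs the divergence of the true joint law from $\mathbb P_0$ is at most $K$.

*Step 3: anti-concentration.* Consider a Brownian bridge of length one from $y$ to $y'$, with $yy'<0$. Its local time at zero exceeds $l\ge0$ with probability $\exp(-l^2/2-l|y-y'|)$ (Borodin and Salminen, 2002). On a good block, $\Lambda_i/\sqrt{L'}$ therefore has a conditional density bounded by $3$.

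For any function $\hat\Lambda$ of $(\mathcal B,\mathcal D_i)$, the event $E=\{|\Lambda_i-\hat\Lambda|\le c'\sqrt{L'}\}$ has $\mathbb P_0(E)\le6c'$. The data-processing inequality for the divergence gives
$$\mathbb P(E|\mathcal B)\le\frac{K+\log2}{\log(1/(6c'))}\le\frac14$$
for a small fixed $c'$. Define
$$\mathsf q_i=\sup_y\mathbb P\big(|\Lambda_i-y|\le c'\sqrt{L'}\mid\mathcal B,\mathcal D_i\big).$$
Taking $\hat\Lambda$ to be a near-maximizer shows that $\mathbb E[\mathsf q_i|\mathcal B]\le1/4$ on good blocks. The $\mathsf q_i$ are independent given $\mathcal B$. By Chebyshev's inequality, $\sum_i(1-\mathsf q_i)\ge N_n/2$ with probability tending to one.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent variables $V_i$ and $0<l\le s$,
$$\sup_y\mathbb P\Big(\Big|\sum V_i-y\Big|\le s\Big)\le\frac{Ks}l\Big(\sum_i\big(1-\sup_y\mathbb P(|V_i-y|\le l)\big)\Big)^{-1/2}.$$
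Apply it to the $\Lambda_i$, conditionally on all the information, with $l=c'\sqrt{L'}$ and $s$ a fixed multiple of $t\varepsilon^{1/2}$. This yields
$$\mathbb P\big(|\tilde f_n-f_Z(x)|\le t\varepsilon^{1/2}\big)\le\mathbb E\big[1\wedge Kt(\varepsilon N_n)^{-1/2}\big]+o(1).$$
Let $n\to\infty$ and then $t\downarrow0$. *Q.E.D.*
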